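\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}

\title{A Short Proof of Asymptotic Normality for HSCI\\ under High-Dimensional Proportional Hazards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Fan, Gao, Li and Lv (2026) states that their cross-fitted HSCI estimators of a treatment effect in a sparse Cox model exist, are uniformly asymptotically normal, and admit consistent sandwich variance estimators. We give a short, self-contained proof, together with a necessary correction. The proof controls risk-set averages only at the observed times, where Hoeffding's inequality suffices. The nuisance rates, the expansion of the score and the analysis of the sandwich estimator then follow deterministically. The correction concerns the propensity weights in the estimated information matrix: with these weights the theorem is false in general, as an explicit example shows. With unit weights we prove every conclusion under weaker conditions than the original ones. The same proof covers the original weights whenever the consistency claimed for them holds.
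\end{abstract}

\noindent\textit{Running title}: A short proof for HSCI

\noindent\textit{Key words}: Cox model; Cross-fitting; High dimensionality; Neyman orthogonality

\section{Introduction}\label{sec:intro}

Comparing two treatments from censored observational data often requires adjustment for many covariates. A penalized Cox regression makes the adjustment possible, but its shrinkage bias invalidates the usual confidence intervals. \citet{fgll}, abbreviated FGLL below, address this problem with their high-dimensional survival causal inference (HSCI) procedure, which solves an orthogonalized partial likelihood equation with cross-fitted nuisance estimates. Their Theorem~1 justifies Wald inference for the treatment effect.

The obstacle in proving such a result is that the terms of the partial likelihood share their risk sets and are therefore dependent. The argument of FGLL uses four propositions and twelve lemmas. These in turn invoke an oracle inequality for the Cox Lasso, concentration bounds that are uniform in time, and a functional central limit theorem.

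This paper rests on a more economical observation. The score, the Hessian and the estimated information matrices involve risk-set averages \emph{only at the $n$ observed times}. Given observation $i$, a risk-set sum at its time $X_i$ is a sum of independent bounded variables. A union bound over $i$ does not change the target rate $\sqrt{\log(np)/n}$. No supremum over time is needed.

\subsection{Our contributions}

First, we reduce the theorem to two short lemmas, a concentration bound and a second-moment bound. The only outside results of substance are Hoeffding's inequality, the isometry for counting-process martingales, and Lindeberg's theorem. In particular, the rate of the Cox Lasso is proved here and not imported. Working directly with the sample score removes the need for a near-orthogonality analysis, an identification lemma and empirical process remainders.

Second, we correct the statement. The propensity-weighted matrices in equations (15)--(16) of FGLL do not in general estimate the information matrix, and \emph{their Theorem~1 is false as printed} (Proposition~\ref{prop:counter}). Our Theorem~\ref{thm:main} gives all of its conclusions, under its hypotheses, once the weights are set to one. It also gives them for the printed weights under a balance condition, which holds whenever the matrix bounds claimed by FGLL do.

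Third, we show that several hypotheses can be dropped: the compatibility condition, the minimum signal condition, the bounded density, and the operator norm of the inverse information in the rate conditions. With unit weights, neither a propensity model nor sparsity of the orthogonalization vector is needed (Theorem~\ref{thm:dense}).

\subsection{Related works}

Apart from FGLL, the closest work is \citet{fang}. They introduced the decorrelated Cox score with a Dantzig estimate of the orthogonalization vector, and proved asymptotic normality of a one-step estimator. Our overall plan, to expand this score and bound products of errors, is theirs. Cross-fitting in the form used here is from \citet{dml}. \citet{vanlancker} obtained uniformly valid inference for a related post-selection estimator, using an unweighted regression of Schoenfeld residuals. The unit-weight matrix is that of \citet{yu}, from whom we also take the martingale decomposition in Lemma~\ref{lem:score}. A pointwise treatment of the resulting quadratic term appears in \citet{bayle}.

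The simplification lies in the probabilistic inputs. \citet{fang} and \citet{yu} take the Lasso rate from \citet{huang}. \citet{kong} compare the partial likelihood with an independent sum, as we do, but bound the difference uniformly in time through bracketing numbers. \citet{yu} also use a bound uniform in time, in a more general setting with time-dependent covariates and unbounded follow-up. In the setting of FGLL, Lemma~\ref{lem:conc} below does the work of all these inputs. Its conditioning step is the familiar leave-one-out device. The convexity and cone arguments for the nuisance estimators are standard \citep{candes,bickel,negahban}. Theorem~\ref{thm:dense} adapts the idea, found in \citet{cns}, that an $\ell_1$ bound can replace sparsity under cross-fitting.

Sections~\ref{sec:model} and~\ref{sec:method} describe the model and the estimators. Section~\ref{sec:theory} states the results, Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:disc} closes with comments. Complete proofs follow in the Supplementary Material.

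\medskip
\noindent\textit{Notation}. We write $\|x\|_q$ for the $\ell_q$ norm, $\|x\|_0$ for the number of nonzero entries, and $\|\cdot\|_{\max}$ for the largest absolute entry. Let $x^{\otimes0}=1$, $x^{\otimes1}=x$ and $x^{\otimes2}=xx^\top$. Pairs such as $(\theta,\beta)$ are column vectors, and $e_1$ is the first coordinate vector. For an index set $I$, put $\E_If_i=|I|^{-1}\sum_{i\in I}f_i$. The letters $c$ and $C$ denote positive constants that may change between lines and depend only on the constants in the conditions and in the procedure.

\section{Model setting}\label{sec:model}

Let $D\in\{0,1\}$ be the treatment, $Z\in\mathbb R^p$ the covariates, and $W=(D,Z)$. Given $W$, the failure time $T$ is independent of the censoring time $R$ and has hazard
\[
\lambda_0(t)\exp(b_0^\top W),\qquad b_0=(\theta_0,\beta_0).
\]
The study ends at time $\tau$, so $R\le\tau$. We observe $n$ independent copies of $(X,\delta,W)$, where $X=\min(T,R)$ and $\delta=1\{T\le R\}$. The target is $\theta_0$. Write $m_0(Z)=P(D=1\mid Z)$ and $\pi=P(D=1)$.

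With $Y_i(t)=1\{X_i\ge t\}$ and $N_i(t)=\delta_i1\{X_i\le t\}$, the processes
\[
M_i(t)=N_i(t)-\int_0^tY_i(y)e^{b_0^\top W_i}\lambda_0(y)\,dy
\]
are orthogonal martingales for the filtration generated by the $W_i$ and the observed histories. For bounded predictable processes $g_i$, the sum $\sum_i\int_0^\tau g_i\,dM_i$ has mean zero and satisfies the isometry \citep[Chapter~2]{fleming}
\begin{equation}\label{eq:isometry}
\E\Big(\sum_i\int_0^\tau g_i\,dM_i\Big)^2=\sum_i\E\int_0^\tau g_i(t)^2Y_i(t)e^{b_0^\top W_i}\lambda_0(t)\,dt.
\end{equation}

For a subsample $I$ and $r=0,1,2$, define
\[
S^{(r)}(t,b)=\frac1{|I|}\sum_{j\in I}Y_j(t)e^{b^\top W_j}W_j^{\otimes r},\qquad s^{(r)}(t)=\E S^{(r)}(t,b_0).
\]
The risk-set mean and covariance, and their population versions, are
\[
\bar W=\frac{S^{(1)}}{S^{(0)}},\qquad V=\frac{S^{(2)}}{S^{(0)}}-\bar W^{\otimes2},\qquad u=\frac{s^{(1)}}{s^{(0)}},\qquad v=\frac{s^{(2)}}{s^{(0)}}-u^{\otimes2},
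\]
with $0/0=0$. The log partial likelihood $l_I(b)=\E_I\delta_i\{b^\top W_i-\log S^{(0)}(X_i,b)\}$ is concave, with gradient and negative Hessian
\[
\dot l_I(b)=\E_I\delta_i\{W_i-\bar W(X_i,b)\},\qquad H_I(b)=\E_I\delta_iV(X_i,b).
\]
For a weight function $w$, let
\[
G_I^w(b)=\E_I\,w(W_i)\delta_i\{W_i-\bar W(X_i,b)\}^{\otimes2},\qquad
\Sigma^w=\E\big[w(W)\delta\{W-u(X)\}^{\otimes2}\big].
\]
We omit the superscript when $w\equiv1$. Since martingale integrals have mean zero, $\E[\delta f(X,W)]=\int_0^\tau\E[f(t,W)Y(t)e^{b_0^\top W}]\lambda_0(t)\,dt$ for bounded $f$. Hence $\Sigma$ is the information matrix of FGLL, and
\begin{equation}\label{eq:moments}
\E[\delta\{W-u(X)\}]=0,\qquad \E[\delta v(X)]=\int_0^\tau v(t)s^{(0)}(t)\lambda_0(t)\,dt=\Sigma.
\end{equation}

\section{Treatment effect inference with HSCI}\label{sec:method}

\subsection{Neyman orthogonality}

Partition matrices according to $(\theta,\beta)$, and set
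\[
\mu_0=\Sigma_{\beta\beta}^{-1}\Sigma_{\beta\theta},\qquad a=(1,-\mu_0),\qquad \I=a^\top\Sigma a.
\]
FGLL write $\mu_{a0}$ for $\mu_0$ and $J_0$ for $-\I$. The orthogonal score is $a^\top\dot l_I(b)$. All that we use of its orthogonality is the identity
\begin{equation}\label{eq:orth}
\Sigma a=\I e_1.
\end{equation}

\subsection{Initial parameter estimators}

Fix $K\ge2$ and split the sample, independently of the data, into folds $I_1,\dots,I_K$ of size $n/K$. We condition on this split throughout. From the observations in $I_k^c$ compute
\begin{align*}
\hat b_k&=(\hat\theta_k,\hat\beta_k)\in\arg\min_b\big\{-l_{I_k^c}(b)+\lambda\|b\|_1\big\},\qquad
\hat\Sigma_k=G^{\hat w_k}_{I_k^c}(\hat b_k),\\
\hat\mu_k&\in\arg\min_\mu\big\{\|\mu\|_1:\ \|\hat\Sigma_{k,\beta\beta}\,\mu-\hat\Sigma_{k,\beta\theta}\|_\infty\le\lambda_n\big\}.
\end{align*}
We treat two choices of $\hat w_k$ together, and denote the population counterpart by $w$. The \emph{unit weights} are $\hat w_k=w=1$. The \emph{propensity weights} are
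\begin{equation}\label{eq:weights}
w(W)=\frac{D\,m_0(Z)}{\pi}+\frac{(1-D)\{1-m_0(Z)\}}{1-\pi},
\end{equation}
with $\hat w_k$ obtained by substituting $\hat\pi_k=\E_{I_k^c}D_i$ and a propensity estimate $\hat m_k$ fitted on $I_k^c$.

The second choice reproduces equations (15)--(16) of FGLL. The first is the appropriate sample version of their Lemma~1. That lemma expresses $\Sigma$ through terms $\E[m_0(Z)\int f(t,Z)\,dN^{(1)}(t)]$, where $N^{(1)}$ is the potential counting process under treatment. By ignorability such a term equals $\E[D\int f(t,Z)\,dN(t)]$, and likewise for the controls, so no propensity factor remains.

\subsection{HSCI estimators}

Let $\hat a_k=(1,-\hat\mu_k)$ and
\[
\Phi_k(\theta)=\hat a_k^\top\dot l_{I_k}(\theta,\hat\beta_k).
\]
The two estimators $\check\theta_1=K^{-1}\sum_k\check\theta_{1,k}$ and $\check\theta_2$ are defined by
\begin{equation}\label{eq:roots}
\Phi_k(\check\theta_{1,k})=0\quad(1\le k\le K),\qquad K^{-1}\sum_k\Phi_k(\check\theta_2)=0.
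\end{equation}
For $\ell=1,2$, put $\hat G_{k\ell}=G_{I_k}(\check\theta_\ell,\hat\beta_k)$. In this notation, the variance and the sandwich estimators of FGLL are
\[
\sigma^2=\frac{n\,\E\{a^\top\dot l_{\{1,\dots,n\}}(b_0)\}^2}{\I^2},\qquad
\hat\sigma_\ell^2=\frac{K^{-1}\sum_k\hat a_k^\top\hat G_{k\ell}\hat a_k}{\big(K^{-1}\sum_ke_1^\top\hat G_{k\ell}\hat a_k\big)^2}.
\]

\section{Asymptotic properties of HSCI}\label{sec:theory}

\subsection{Technical conditions}

Let $s_\beta=\max(1,\|\beta_0\|_0)$ and $s_\mu=\|\mu_0\|_0$. With $\tau_n$ as in Condition~\ref{con:B}, define
\[
\eps=\sqrt{\log(np)/n},\qquad\rho=s_\beta\eps,\qquad\zeta=s_\mu(\rho+\tau_n),\qquad
\N=[\theta_0-2C_0\rho,\ \theta_0+2C_0\rho],
\]
where $C_0>0$ is any constant. The tuning parameters are $\lambda=A_1\eps$ and $\lambda_n=A_2(\rho+\tau_n)$. Here $A_1$ and then $A_2$ are taken sufficiently large, and both may vary with $n$ provided they stay bounded. The conditions below are to hold uniformly over a class $\mathcal P$ of distributions, which may depend on $n$.

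\begin{condition}\label{con:A}
The quantities $\|Z\|_\infty$, $\|b_0\|_1$, $\|\mu_0\|_1$ and $\int_0^\tau\lambda_0(t)\,dt$ are bounded by a constant. Both $P(Y(\tau)=1)$ and the smallest eigenvalue of $\Sigma$ are at least a constant $\kappa>0$.
\end{condition}

\begin{condition}\label{con:B}
If propensity weights are used, then $c\le m_0(Z)\le1-c$, and $\max_{i,k}|\hat m_k(Z_i)-m_0(Z_i)|\le\tau_n$ with probability tending to one. If unit weights are used, $\tau_n\ge0$ is arbitrary.
\end{condition}

\begin{condition}\label{con:C}
(i) $\sqrt n\,\rho^2\to0$. (ii) $\sqrt n\,\rho\zeta\to0$.
\end{condition}

\begin{condition}[Balance]\label{con:D}
$\|\Sigma^w_{\beta\beta}\mu_0-\Sigma^w_{\beta\theta}\|_\infty\le C(\rho+\tau_n)$.
\end{condition}

Conditions~\ref{con:A}--\ref{con:C} follow from the hypotheses of FGLL. Condition~\ref{con:A} is contained in their Conditions 1(i), 1(iv), 3(iii), 3(iv) and 3(vi), and Condition~\ref{con:B} in their Condition~2. Condition~\ref{con:C}(i) is their Condition 1(iii). Condition~\ref{con:C}(ii) is their Condition 3(v) without the operator norm $\|\Sigma_{\beta\beta}^{-1}\|_\infty$, a factor that their Condition 3(iv) bounds away from zero. We have made explicit the conventions on which their proof also relies: uniform constants, bounded $\theta_0$, large tuning constants, and $s_\beta\ge1$ (otherwise $\N$ is a single point).

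Condition~\ref{con:D} is automatic for unit weights, since its left side is then zero. For propensity weights it is a restriction. It holds, for example, when $m_0$ is constant.

\subsection{Asymptotic distributions of HSCI estimators}

We begin with the nuisance estimators.

\begin{proposition}\label{prop:lasso}
Under Conditions~\ref{con:A}, \ref{con:B} and \ref{con:C}(i), with probability tending to one, for every $k$,
\[
\|\hat b_k-b_0\|_1\le C\rho,\qquad\|\hat\Sigma_k-\Sigma^w\|_{\max}\le C(\rho+\tau_n).
\]
\end{proposition}

Proposition~\ref{prop:lasso} shows that $\hat\Sigma_k$ estimates $\Sigma^w$. In proving their Proposition~3, FGLL claim that its $\beta\beta$ and $\beta\theta$ blocks estimate those of $\Sigma$ at the same rate. Whenever that claim is true, the triangle inequality and $\|\mu_0\|_1\le C$ give Condition~\ref{con:D}. Thus the condition excludes no case in which their argument is valid.

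\begin{proposition}\label{prop:dantzig}
Under Conditions~\ref{con:A}, \ref{con:B}, \ref{con:C}(i) and \ref{con:D}, with probability tending to one, for every $k$,
\[
\|\hat\mu_k\|_1\le\|\mu_0\|_1,\qquad
\|\Sigma^w_{\beta\beta}(\hat\mu_k-\mu_0)\|_\infty\le C(\rho+\tau_n),\qquad
\|\hat\mu_k-\mu_0\|_1\le C\zeta.
\]
\end{proposition}

No lower bound on the nonzero entries of $\mu_0$ is involved. The two propositions lead to the main result.

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{con:A}--\ref{con:C}. If propensity weights are used, assume also Condition~\ref{con:D}. The following statements hold uniformly over $P\in\mathcal P$.
\begin{enumerate}
\item[(a)] With probability tending to one, every equation in \eqref{eq:roots} has a solution in $\N$.
\item[(b)] For any measurable choice of these solutions and $\ell=1,2$,
\[
\sigma^{-1}\sqrt n\,(\check\theta_\ell-\theta_0)\xrightarrow{\ \mathcal D\ }N(0,1).
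\]
\item[(c)] We have $\I\sigma^2\to1$, and $\I\hat\sigma_\ell^2\to1$ in probability. Hence (b) holds with $\hat\sigma_\ell$ in place of $\sigma$, and the coverage of $\check\theta_\ell\pm z_{\alpha/2}\hat\sigma_\ell/\sqrt n$ tends to $1-\alpha$, where $z_{\alpha/2}$ is the upper $\alpha/2$ standard normal quantile.
\end{enumerate}
Parts (b) and (c) remain true for points of $\N$ that solve \eqref{eq:roots} up to errors $o_p(n^{-1/2})$.
\end{theorem}

These are all the conclusions of Theorem~1 of FGLL. The proof never uses independence between a fold and its nuisance estimates. Using it removes the sparsity requirement on $\mu_0$.

\begin{theorem}\label{thm:dense}
With unit weights and $\tau_n=0$, the conclusions of Theorem~\ref{thm:main} hold under Conditions~\ref{con:A} and \ref{con:C}(i) alone.
\end{theorem}

\section{A counterexample for propensity weights}\label{sec:example}

In the proof of their Proposition~3, FGLL apply Hoeffding's inequality to a term $\Delta_3$ that compares an average over treated subjects with an expectation over the whole population. This term is not centered, because conditioning on $D=1$ tilts the law of $Z$ by $m_0(Z)/\pi$. The following example shows that the error affects the theorem itself.

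Take $p=1$, $\tau=1$ and
\[
P(Z=1)=\tfrac15,\qquad P(Z=-1)=\tfrac45,\qquad m_0(z)=\frac{2^z}{1+2^z}.
\]
Given $(D,Z)$, let $T$ and $R'$ be independent exponential variables with rates $2^Z$ and $3-2^Z$. Put $R=\min(R',1)$, and let both potential failure times equal $T$. The Cox and logistic models are then both correct, with $\lambda_0\equiv1$, $\theta_0=0$ and $\beta_0=\log2$. The parameter space for $\theta$ is $\mathbb R$. As in FGLL, let $\hat m_k$ be the logistic Lasso with penalty of order $\eps$.

\begin{proposition}\label{prop:counter}
This fixed distribution satisfies Conditions 1--4 of FGLL. Use propensity weights, any $\lambda\asymp\eps$ and any $\lambda_n\to0$. Then, with probability tending to one, every solution in $\N$ of an equation in \eqref{eq:roots} is at most $\theta_0-c\sqrt{\log n/n}$, while $\sigma$ has a finite positive limit.
\end{proposition}

The standardized estimators therefore diverge to $-\infty$, and Condition~\ref{con:D} cannot be omitted from Theorem~\ref{thm:main}.

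\section{Discussion}\label{sec:disc}

With bounded covariates and a positive chance of remaining at risk until the end of the study, inference for the treatment effect needs little probability theory. One conditional Hoeffding bound makes the estimating equation affine up to a negligible error, and one second-moment calculation identifies its intercept. For practice, the results favor unit weights, which also spare the analyst a propensity model. We have not treated the theorem of FGLL on covariate effects. Its construction uses the same weighted matrix, so the weights deserve attention there as well.

\newpage
\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\begin{center}{\Large\bf Supplementary Material}\end{center}

Section~\ref{app:A} proves the results of the main text from two lemmas. These are proved in Section~\ref{app:B} using only Condition~\ref{con:A}. We argue along an arbitrary sequence $P_n\in\mathcal P$, which yields uniformity over $\mathcal P$.

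The following consequences of Condition~\ref{con:A} are used without comment. For $\|b-b_0\|_1\le1$ we have $c\le e^{b^\top W}\le C$, so $s^{(0)}\ge c$ on $[0,\tau]$. The entries of $S^{(r)}/S^{(0)}$ and $s^{(r)}/s^{(0)}$ are weighted averages of bounded numbers, so they are bounded. Finally, $\|\Sigma\|_{\max}\le C$, $\|a\|_1\le C$ and $\kappa\le\I\le C$.

\section{Proofs of Theorems \ref{thm:main}--\ref{thm:dense} and Propositions \ref{prop:lasso}--\ref{prop:counter}}\label{app:A}

\subsection{Proof of Theorem \ref{thm:main}}

We show that each $\Phi_k$ is affine on $\N$ up to $o_p(n^{-1/2})$, and read the conclusions from this. Work on the intersection of the events in Propositions~\ref{prop:lasso} and~\ref{prop:dantzig} and in Lemma~\ref{lem:conc}, the latter applied to each $I_k$ with weight one. Its probability tends to one. Since $\sqrt n\rho\to\infty$, Condition~\ref{con:C} implies $\rho+\zeta\to0$.

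\medskip
\textbf{Step 1: expansion.} For $\theta\in\N$ put $h=(\theta-\theta_0,\hat\beta_k-\beta_0)$, so that $\|h\|_1\le C\rho$. Write
\begin{equation}\label{eq:split}
\Phi_k(\theta)=a^\top\dot l_{I_k}(b_0+h)+(\hat a_k-a)^\top\dot l_{I_k}(b_0+h).
\end{equation}
By \eqref{eq:L1} and \eqref{eq:L3}, $\|\dot l_{I_k}(b_0+h)\|_\infty\le C\rho$, so the second term is $O(\zeta\rho)$. By \eqref{eq:L3} and \eqref{eq:orth}, the first term equals $a^\top\dot l_{I_k}(b_0)-\I(\theta-\theta_0)+O(\rho^2)$. Condition~\ref{con:C} and Lemma~\ref{lem:score} now give
\begin{equation}\label{eq:affine}
\sup_{\theta\in\N}\big|\Phi_k(\theta)-\E_{I_k}a^\top\xi_i+\I(\theta-\theta_0)\big|=o_p(n^{-1/2}),
\end{equation}
where the $a^\top\xi_i$ are i.i.d., bounded by $C$, and have mean zero and variance $\I$.

\medskip
\textbf{Step 2: existence and normality.} We have $\E_{I_k}a^\top\xi_i=O_p(n^{-1/2})=o_p(\rho)$. By \eqref{eq:affine}, with probability tending to one, all the $\Phi_k$ are positive at the left endpoint of $\N$ and negative at the right endpoint. The same then holds for their average, and continuity proves (a).

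Substitute the exact or approximate solutions into \eqref{eq:affine} and average over $k$. For both estimators this gives
\[
\sqrt{n\I}\,(\check\theta_\ell-\theta_0)=\frac1{\sqrt{n\I}}\sum_{i=1}^na^\top\xi_i+o_p(1).
\]
The right side converges in law to $N(0,1)$ by Lindeberg's theorem, because the summands are uniformly bounded and $\I\ge\kappa$.

\medskip
\textbf{Step 3: variances.} Lemma~\ref{lem:score} with $I=\{1,\dots,n\}$ and the triangle inequality in $L^2$ give $|\I\sigma-\sqrt\I|\le Cn^{-1/4}$. Thus $\I\sigma^2\to1$, which proves (b). Next, $\check\theta_\ell\in\N$, so \eqref{eq:L2} gives $\|\hat G_{k\ell}-\Sigma\|_{\max}\le C\rho$. By \eqref{eq:orth} and $\|\hat a_k\|_1\le C$,
\begin{equation}\label{eq:sandwich}
\|\hat G_{k\ell}\hat a_k-\I e_1\|_\infty\le C\rho+\|\Sigma(\hat a_k-a)\|_\infty.
\end{equation}
The right side is at most $C(\rho+\zeta)=o(1)$. Both $\hat a_k$ and $e_1$ have first coordinate one and bounded $\ell_1$ norm. Hence $\hat a_k^\top\hat G_{k\ell}\hat a_k$ and $e_1^\top\hat G_{k\ell}\hat a_k$ both equal $\I+o(1)$, and $\I\hat\sigma_\ell^2\to1$ in probability. Slutsky's lemma gives the rest of (c). \qed

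\subsection{Proof of Theorem \ref{thm:dense}}

The rate $\zeta$ entered the preceding proof only through the last terms of \eqref{eq:split} and \eqref{eq:sandwich}. We bound these differently. Put $x=\hat a_k-a=(0,\mu_0-\hat\mu_k)$. Proposition~\ref{prop:dantzig} and the identity $\Sigma_{\theta\beta}=\mu_0^\top\Sigma_{\beta\beta}$ show that, with probability tending to one,
\[
\|x\|_1\le C,\qquad\|\Sigma x\|_\infty\le C\rho.
\]
This handles \eqref{eq:sandwich}. The vector $x$ is independent of the observations in $I_k$. Given any $x$ satisfying these bounds, Lemma~\ref{lem:score} yields
\[
|I_k|\,\E\big[\{x^\top\dot l_{I_k}(b_0)\}^2\mid x\big]\le2x^\top\Sigma x+Cn^{-1/2}\le C\rho\to0.
\]
So $x^\top\dot l_{I_k}(b_0)=o_p(n^{-1/2})$. By \eqref{eq:L3}, the last term of \eqref{eq:split} differs from this quantity by at most $|x^\top\Sigma h|+C\rho^2\le C\rho^2=o(n^{-1/2})$, uniformly over $\N$. \qed

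\subsection{Proof of Proposition \ref{prop:lasso}}

We show that the penalized objective is larger on a small sphere about $b_0$ than at its center. Work on the event of Lemma~\ref{lem:conc} for $I=I_k^c$ and the weight $w$. By \eqref{eq:L1}, $\|\dot l_I(b_0)\|_\infty\le\lambda/2$ when $A_1$ is large. Let
\[
F(h)=-l_I(b_0+h)+\lambda\|b_0+h\|_1,\qquad r=10s_\beta\lambda/\kappa\asymp\rho,
\]
and suppose that $\|h\|_1=r$. Since $b_0$ has at most $2s_\beta$ nonzero entries,
\[
\|b_0+h\|_1-\|b_0\|_1\ge r-2\sqrt{2s_\beta}\,\|h\|_2.
\]
Taylor's theorem, \eqref{eq:L2} and minimization over $\|h\|_2$ give
\begin{align*}
F(h)-F(0)&\ge\frac{\lambda r}2+\frac\kappa2\|h\|_2^2-2\lambda\sqrt{2s_\beta}\,\|h\|_2-C(\eps+r)r^2\\
&\ge\frac{\lambda r}2-\frac{4s_\beta\lambda^2}\kappa-C\rho^3=\frac{s_\beta\lambda^2}\kappa-C\rho^3.
\end{align*}
This is positive for large $n$, because $\rho^3/(s_\beta\eps^2)=\rho^2/\eps\le\sqrt n\rho^2\to0$. As $F$ is convex, it attains its minimum, and all its minimizers satisfy $\|h\|_1<r$. This is the first bound.

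Now \eqref{eq:L2} gives $\|G_I^w(\hat b_k)-\Sigma^w\|_{\max}\le C\rho$, which is enough for unit weights. For propensity weights, Chebyshev's inequality gives $|\hat\pi_k-\pi|\le\eps$ with probability tending to one. Condition~\ref{con:B} then implies $\max_i|\hat w_k(W_i)-w(W_i)|\le C(\eps+\tau_n)$. So replacing $w$ by $\hat w_k$ changes each entry of $G_I^w(\hat b_k)$ by at most $C(\eps+\tau_n)$. \qed

\subsection{Proof of Proposition \ref{prop:dantzig}}

On the event of Proposition~\ref{prop:lasso}, Condition~\ref{con:D} gives
\[
\|\hat\Sigma_{k,\beta\beta}\mu_0-\hat\Sigma_{k,\beta\theta}\|_\infty\le C(\rho+\tau_n),
\]
with $C$ independent of $A_2$. So $\mu_0$ is feasible when $A_2$ is large, and $\|\hat\mu_k\|_1\le\|\mu_0\|_1$. Put $d=\hat\mu_k-\mu_0$. Since both vectors are feasible and $\|d\|_1\le C$,
\[
\|\Sigma^w_{\beta\beta}d\|_\infty\le2\lambda_n+\|\hat\Sigma_k-\Sigma^w\|_{\max}\|d\|_1\le C(\rho+\tau_n).
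\]
If $J$ is the support of $\mu_0$, the inequality $\|\mu_0+d\|_1\le\|\mu_0\|_1$ implies $\|d_{J^c}\|_1\le\|d_J\|_1$. Also $w\ge c$, so $\Sigma^w-c\Sigma$ is positive semidefinite. Therefore
\[
\|d\|_1^2\le4s_\mu\|d\|_2^2\le Cs_\mu\,d^\top\Sigma^w_{\beta\beta}d\le Cs_\mu(\rho+\tau_n)\|d\|_1,
\]
which gives $\|d\|_1\le C\zeta$. \qed

\subsection{Proof of Proposition \ref{prop:counter}}

We compute the population matrices, check the hypotheses, and then trace the Lasso bias into the estimating equation.

\medskip
\textbf{Step 1: population quantities.} For $t\le1$, $P(X\ge t\mid W)=e^{-3t}$ does not depend on $W$. Hence, given $\delta=1$, $W$ is independent of $X$, and its law $Q$ is the original one tilted by $2^Z$. Here $\pi=2/5$, and the masses and the weights \eqref{eq:weights} are
\[
\begin{array}{c|cccc}
(D,Z)&(1,1)&(1,-1)&(0,1)&(0,-1)\\\hline
Q&1/3&1/6&1/6&1/3\\
w&5/3&5/6&5/9&10/9
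\end{array}
\]
Thus $u(t)=\E_QW=(1/2,0)$. With $q=P(\delta=1)>0$,
\[
\Sigma=q\begin{pmatrix}1/4&1/6\\1/6&1\end{pmatrix},\qquad
\Sigma^w_{\beta\beta}=\frac{125}{108}\,q,\qquad\Sigma^w_{\beta\theta}=\frac{25}{72}\,q.
\]
So $\mu_0=1/6$, whereas $\Sigma^w_{\beta\theta}/\Sigma^w_{\beta\beta}=3/10$.

\medskip
\textbf{Step 2: the hypotheses of FGLL.} The logistic likelihood is that of the Bernoulli$(2/3)$ variables $B_i=1\{2D_i-1=Z_i\}$, with fitted success probability $\hat m_k(1)$. Its penalized optimality condition gives $|\hat m_k(1)-\E_{I_k^c}B_i|\le C\eps$. The fitted coefficient is therefore within $C\eps$ of $\log2$ with probability tending to one, and their Condition~2 holds with $\tau_n=C\eps$. Their compatibility condition 1(ii) holds because the negative Hessian at $b_0$ converges to the positive definite matrix $\Sigma$, by \eqref{eq:L2}. The other conditions are immediate for this fixed distribution, since $s_\beta=s_\mu=1$ and $\rho=\eps=\sqrt{\log n/n}$.

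\medskip
\textbf{Step 3: the bias.} By Lemma~\ref{lem:score}, $\dot l_I(b_0)=O_p(n^{-1/2})=o_p(\eps)$ for $I=I_k$ and $I=I_k^c$. The proof of Proposition~\ref{prop:lasso} therefore applies to any $\lambda\asymp\eps$. Since $\lambda_n\to0$, the constraint defining $\hat\mu_k$ forces $\hat\mu_k\to3/10$ in probability.

With probability tending to one $\hat\beta_k>0$, and then the Lasso optimality condition reads $\dot l_{I_k^c}(\hat b_k)=\lambda(z_k,1)$ for some $|z_k|\le1$. By \eqref{eq:L3}, $\hat b_k-b_0=-\lambda\Sigma^{-1}(z_k,1)+o_p(\eps)$. The second coordinate is
\[
\hat\beta_k-\beta_0=-\frac{9\lambda}{2q}\Big(\frac14-\frac{z_k}6\Big)+o_p(\eps)\le-\frac{3\lambda}{8q}+o_p(\eps).
\]
Apply \eqref{eq:L3} on $I_k$, and note that $\Sigma\hat a_k\to q\,(1/5,-2/15)$ in probability. Uniformly over $\theta\in\N$,
\[
\Phi_k(\theta)=-\frac q5\,\theta+\frac{2q}{15}(\hat\beta_k-\beta_0)+o_p(\eps)\le-\frac q5\,\theta-\frac\lambda{20}+o_p(\eps).
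\]
Every zero in $\N$ of $\Phi_k$, or of the average of the $\Phi_k$, is thus at most $-\lambda/(4q)+o_p(\eps)$. Finally, Lemma~\ref{lem:score} gives $\sigma^2\to1/\I=9/(2q)$. \qed

\section{Two key lemmas and their proofs}\label{app:B}

In this section Condition~\ref{con:A} holds, and $I$ is a fixed index set with $n/K\le|I|\le n$.

\subsection{Lemma \ref{lem:conc} and its proof}

The first lemma contains all the high-dimensional concentration used in the paper.

\begin{lemma}\label{lem:conc}
Let $w$ be a fixed weight function with $0\le w\le C$. With probability at least $1-C/n$, simultaneously for all $\|h\|_1\le1$,
\begin{align}
\|\dot l_I(b_0)\|_\infty&\le C\eps,\label{eq:L1}\\
\|H_I(b_0+h)-\Sigma\|_{\max}+\|G_I^w(b_0+h)-\Sigma^w\|_{\max}&\le C(\eps+\|h\|_1),\label{eq:L2}\\
\|\dot l_I(b_0+h)-\dot l_I(b_0)+\Sigma h\|_\infty&\le C(\eps+\|h\|_1)\|h\|_1.\label{eq:L3}
\end{align}
\end{lemma}

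\begin{proof}
By the inequality of \citet{hoeffding}, an average of $\nu$ independent variables bounded in absolute value by $B$ differs from its mean by more than $y$ with probability at most $2\exp\{-\nu y^2/(2B^2)\}$. For $\nu\asymp n$ and $y=C\eps$ with $C$ large, this is at most $2(np)^{-2}$.

Fix $i\in I$ and condition on observation $i$. The terms with $j\ne i$ in $S^{(r)}(X_i,b_0)$ are then i.i.d., bounded, and have mean $s^{(r)}(X_i)$. The term $j=i$ changes the average by $O(1/n)$. A union bound over $i$, $r$ and the $O(p^2)$ entries shows that, with probability at least $1-C/n$,
\begin{equation}\label{eq:observed}
\max_{i\in I}\max_{r\le2}\|S^{(r)}(X_i,b_0)-s^{(r)}(X_i)\|_{\max}\le C\eps.
\end{equation}
Likewise, with probability at least $1-C/n$, the three i.i.d. averages
\begin{equation}\label{eq:iid}
\E_I\delta_i\{W_i-u(X_i)\},\qquad\E_I\delta_iv(X_i),\qquad\E_I\,w(W_i)\delta_i\{W_i-u(X_i)\}^{\otimes2}
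\end{equation}
are entrywise within $C\eps$ of their means. By \eqref{eq:moments}, these means are $0$, $\Sigma$ and $\Sigma^w$.

The rest is deterministic. Since $|e^{(b_0+h)^\top W_j}-e^{b_0^\top W_j}|\le C\|h\|_1$, the bound \eqref{eq:observed} holds at $b_0+h$ with right side $C(\eps+\|h\|_1)$. Subject $i$ is at risk at time $X_i$, so $S^{(0)}(X_i,b_0+h)>0$, and we may use the identity
\[
\frac{S^{(r)}}{S^{(0)}}-\frac{s^{(r)}}{s^{(0)}}
=\frac1{s^{(0)}}\Big\{(S^{(r)}-s^{(r)})-\frac{S^{(r)}}{S^{(0)}}(S^{(0)}-s^{(0)})\Big\}.
\]
As $s^{(0)}\ge c$ and the ratios are bounded, it follows that for every $i\in I$,
\[
\|\bar W(X_i,b_0+h)-u(X_i)\|_\infty+\|V(X_i,b_0+h)-v(X_i)\|_{\max}\le C(\eps+\|h\|_1).
\]
Hence $\dot l_I$, $H_I$ and $G_I^w$ at $b_0+h$ are within $C(\eps+\|h\|_1)$ of the respective averages in \eqref{eq:iid}. This proves \eqref{eq:L1} and \eqref{eq:L2}. Finally, \eqref{eq:L3} follows from \eqref{eq:L2} and
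\[
\dot l_I(b_0+h)-\dot l_I(b_0)=-\int_0^1H_I(b_0+th)\,h\,dt.\qedhere
\]
\end{proof}

\subsection{Lemma \ref{lem:score} and its proof}

The second lemma replaces the score at $b_0$ by an independent sum. It uses risk-set averages at one time point at a time.

\begin{lemma}\label{lem:score}
The vectors $\xi_i=\int_0^\tau\{W_i-u(t)\}\,dM_i(t)$ are i.i.d., with mean zero, covariance $\Sigma$ and $\|\xi_i\|_\infty\le C$. For every nonrandom $x\in\mathbb R^{p+1}$,
\[
|I|\;\E\big\{x^\top\dot l_I(b_0)-\E_Ix^\top\xi_i\big\}^2\le C\|x\|_1^2\,n^{-1/2}.
\]
\end{lemma}

\begin{proof}
Each $\xi_i$ is a function of observation $i$. Its moments follow from \eqref{eq:isometry}, and it is bounded because $M_i$ has total variation at most $1+C\int_0^\tau\lambda_0(t)\,dt$.

By the definition of $\bar W$, $\sum_{i\in I}\{W_i-\bar W(t,b_0)\}Y_i(t)e^{b_0^\top W_i}=0$ for every $t$. Therefore $\dot l_I(b_0)=\E_I\int_0^\tau\{W_i-\bar W(t,b_0)\}\,dM_i(t)$, and
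\[
x^\top\dot l_I(b_0)-\E_Ix^\top\xi_i=-\E_I\int_0^\tau g(t)\,dM_i(t),\qquad g(t)=x^\top\{\bar W(t,b_0)-u(t)\}.
\]
The process $g$ is predictable, and $|g|\le C\|x\|_1$. For fixed $t$,
\[
g(t)S^{(0)}(t,b_0)=\E_I\,Y_i(t)e^{b_0^\top W_i}x^\top\{W_i-u(t)\}
\]
is an average of centered i.i.d. variables bounded by $C\|x\|_1$. Its expected absolute value is thus at most $C\|x\|_1n^{-1/2}$. By \eqref{eq:isometry}, the quantity to be bounded equals
\[
\int_0^\tau\E\big[g(t)^2S^{(0)}(t,b_0)\big]\lambda_0(t)\,dt
\le C\|x\|_1\int_0^\tau\E\big|g(t)S^{(0)}(t,b_0)\big|\lambda_0(t)\,dt
\le C\|x\|_1^2\,n^{-1/2}.\qedhere
\]
\end{proof}

\end{document}
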